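# THE ZERO CHAIN RULE FOR MIXED CODERIVATIVES VIA ε-NORMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero chain rule of Mordukhovich and Nam estimates the mixed coderivative at zero of a composition of set-valued mappings by that of the inner mapping. It assumes that the outer mapping is Lipschitz-like and that the map of intermediate points is inner semicontinuous or inner semicompact. The original proof, for closed-graph mappings between Asplund spaces, relies on a fuzzy sum rule. We derive the full rule from the definitions by a single estimate. The proof works in all normed spaces and uses closedness only to locate a limit point in the semicompact case. The same estimate bounds the singular subdifferential of a marginal function with locally Lipschitzian cost, under analogous assumptions on its solution map.

## 1 Introduction

Coderivatives are the basic dual tool for studying the stability of set-valued mappings. Their values at zero are of special interest, since in finite dimensions they characterize the Lipschitz-like property of Aubin [1] for closed-graph mappings; see Mordukhovich [5] and Rockafellar and Wets [11]. In Asplund spaces this role passes to the *mixed coderivative* $D_M^*$, supplemented by a compactness condition; see Mordukhovich and Shao [10] and the book by Mordukhovich [6].

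This paper is about the *zero chain rule* of Mordukhovich and Nam [8, Theorem 3.2], the main calculus result of their work. Given $G\colon X\rightrightarrows Y$ and $F\colon X\times Y\rightrightarrows Z$, form the composition and the map of intermediate points

$$(F\circ G)(x):=\bigcup_{y\in G(x)}F(x,y),\qquad S(x,z):=\{y\in G(x)\mid z\in F(x,y)\}.\tag{1.1}$$

For closed-graph mappings between Asplund spaces, the rule states that

$$D_M^*(F\circ G)(\bar x,\bar z)(0)\subset D_M^*G(\bar x,\bar y)(0)\tag{1.2}$$

if $S$ is inner semicontinuous at $((\bar x,\bar z),\bar y)$ and $F$ is Lipschitz-like around $((\bar x,\bar y),\bar z)$. A second version, for inner semicompact $S$, has a union over $\bar y\in S(\bar x,\bar z)$ on the right.

The proof in [8] adds to $F$ the indicator mapping of $\operatorname{gph}G$. It splits the normals to the graph of this sum by the *fuzzy sum rule* of Mordukhovich and Shao [9], and then invokes the coderivative criterion for the Lipschitz-like property to show that the part belonging to $F$ vanishes in the limit. The fuzzy sum rule is the deep ingredient: it rests on variational principles and the geometry of Asplund spaces. For $F=F(y)$ the zero chain rule also appears in [6, Theorem 3.14], again in Asplund spaces. In finite dimensions it follows from general chain rules, for which see [11] and Benko and Mehlitz [2].

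We show that *no splitting is needed*. The contribution of $F$ is small enough to be absorbed into the error $\varepsilon$ that the definition of $D_M^*$ already allows. The functionals that place $x^*$ in the left-hand side of (1.2) therefore place it, unchanged, in the right-hand side. The proof calls on no lemma or cited theorem and covers both versions of the rule at once.

Absorbing a Lipschitzian term into $\varepsilon$ is a known device. Mordukhovich uses it to bound the $\varepsilon$-coderivatives of one Lipschitz-like mapping [6, Theorem 1.43], and our estimate is that computation carried out along $\operatorname{gph}G$. He also uses it for singular subgradients of sums and deduces an estimate for marginal functions in finite dimensions [7, Theorems 4.2 and 5.1]. Hai, Lara and Mordukhovich [4, Theorem 3.4(i)] argue similarly for nonlimiting singular subgradients in normed spaces. Our contribution is the observation that this device alone proves the entire zero chain rule. We have not found such a proof in the literature.

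Section 2 lists the definitions, and Section 3 contains the main proof. Sections 4 and 5 are supplements. They give direct proofs of the composition theorems [8, Theorems 4.1 and 4.2] and of the marginal function estimate [8, Theorem 5.2], by arguments close to the earlier work cited there.

All spaces are real normed spaces, not necessarily complete. Products carry the sum norm, $\mathbb B$ is the closed unit ball, and $\xrightarrow{w^*}$ denotes weak\* convergence.

## 2 Preliminaries

We use the constructions of [8]. For $\Omega\subset X$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* to $\Omega$ at $\bar x\in\Omega$ is

$$\widehat N_\varepsilon(\bar x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{x\to\bar x,\ x\in\Omega}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\}.\tag{2.1}$$

In particular, if $\varepsilon>0$, then every $\varepsilon$-normal $x^*$ satisfies

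$$\langle x^*,x-\bar x\rangle\le2\varepsilon\|x-\bar x\|\quad\text{for all }x\in\Omega\text{ near }\bar x.\tag{2.2}$$

Let $H\colon X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}H$. By [8, (2.7)], the *mixed coderivative* $D_M^*H(\bar x,\bar y)(y^*)$ consists of those $x^*\in X^*$ for which there are sequences $\varepsilon_k\downarrow0$, $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}H$, and $(x_k^*,y_k^*)$ with

$$(x_k^*,-y_k^*)\in\widehat N_{\varepsilon_k}((x_k,y_k);\operatorname{gph}H),\qquad x_k^*\xrightarrow{w^*}x^*,\qquad\|y_k^*-y^*\|\to0.\tag{2.3}$$

Here $\varepsilon_k\downarrow0$ means that $\varepsilon_k>0$ and $\varepsilon_k\to0$. Requiring monotonicity would change nothing, because the sets (2.1) grow with $\varepsilon$.

The mapping $H$ is *Lipschitz-like* around $(\bar x,\bar y)$ with modulus $\ell\ge0$ if, for some open sets $U\ni\bar x$ and $V\ni\bar y$,

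$$H(u)\cap V\subset H(v)+\ell\|u-v\|\mathbb B\quad\text{for all }u,v\in U.\tag{2.4}$$

We write $\operatorname{lip}H(\bar x,\bar y)$ for the infimum of these moduli, with the value $\infty$ if there are none.

We call $H$ *inner semicompact* at $\bar x$ if each sequence $x_k\to\bar x$ with $H(x_k)\ne\emptyset$ has a subsequence along which some points $y_k\in H(x_k)$ converge. If the limit can always be taken to be $\bar y$, then $H$ is *inner semicontinuous* at $(\bar x,\bar y)$. Finally, $H$ is *closed at* $\bar x$ if $x_k\to\bar x$, $y_k\to y$, and $y_k\in H(x_k)$ imply $y\in H(\bar x)$.

## 3 Zero Chain Rule

The map $S$ in (1.1) is closed at every point when $F$ and $G$ have closed graphs. Hence the following statement contains both parts of [8, Theorem 3.2].

**Theorem 3.1 (zero chain rule in normed spaces).** *Let $G\colon X\rightrightarrows Y$ and $F\colon X\times Y\rightrightarrows Z$ be mappings between normed spaces, let $\bar z\in(F\circ G)(\bar x)$, and let $S$ be given by* (1.1).

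**(i)** *If $S$ is inner semicontinuous at $((\bar x,\bar z),\bar y)\in\operatorname{gph}S$ and $F$ is Lipschitz-like around $((\bar x,\bar y),\bar z)$, then*

$$D_M^*(F\circ G)(\bar x,\bar z)(0)\subset D_M^*G(\bar x,\bar y)(0).$$

**(ii)** *If $S$ is inner semicompact and closed at $(\bar x,\bar z)$, and $F$ is Lipschitz-like around $((\bar x,\bar y),\bar z)$ for each $\bar y\in S(\bar x,\bar z)$, then*

$$D_M^*(F\circ G)(\bar x,\bar z)(0)\subset\bigcup_{\bar y\in S(\bar x,\bar z)}D_M^*G(\bar x,\bar y)(0).$$

**Proof.** Let $x^*\in D_M^*(F\circ G)(\bar x,\bar z)(0)$. By (2.3), there are $\varepsilon_k\downarrow0$, $(x_k,z_k)\to(\bar x,\bar z)$ in $\operatorname{gph}(F\circ G)$, $x_k^*\xrightarrow{w^*}x^*$, and $\|z_k^*\|\to0$ with

$$(x_k^*,-z_k^*)\in\widehat N_{\varepsilon_k}((x_k,z_k);\operatorname{gph}(F\circ G)).\tag{3.1}$$

The sets $S(x_k,z_k)$ are nonempty. Passing to a subsequence, choose $y_k\in S(x_k,z_k)$ converging to a point $\bar y\in S(\bar x,\bar z)$, which in case (i) is the given one. Take $U,V,\ell$ as in (2.4) for $F$ around $((\bar x,\bar y),\bar z)$, and fix any $k$ so large that $(x_k,y_k)\in U$ and $z_k\in V$.

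Let $(x,y)\in U\cap\operatorname{gph}G$ and put $d:=\|x-x_k\|+\|y-y_k\|$. Since $z_k\in F(x_k,y_k)\cap V$, property (2.4) provides

$$z\in F(x,y)\subset(F\circ G)(x)\quad\text{with}\quad\|z-z_k\|\le\ell d.$$

Thus $(x,z)$ is a point of $\operatorname{gph}(F\circ G)$ within distance $(1+\ell)d$ of $(x_k,z_k)$. Whenever $d$ is small enough, (3.1) and (2.2) give

$$\langle x_k^*,x-x_k\rangle\le\langle z_k^*,z-z_k\rangle+2\varepsilon_k(1+\ell)d\le\delta_kd,\qquad\delta_k:=\ell\|z_k^*\|+2(1+\ell)\varepsilon_k.$$

Hence $(x_k^*,0)\in\widehat N_{\delta_k}((x_k,y_k);\operatorname{gph}G)$ by (2.1). Since $\delta_k\downarrow0$, definition (2.3) yields $x^*\in D_M^*G(\bar x,\bar y)(0)$. $\triangle$

The fuzzy sum rule in [8] produces normals to $\operatorname{gph}G$ with $\varepsilon=0$, which is more than (2.3) asks for. For closed-graph mappings between Asplund spaces, taking $\varepsilon_k=0$ in (2.3) is known to give the same coderivative [6]. That fact enters neither the statement of the rule nor the proof above.

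Closedness served only to guarantee $\bar y\in S(\bar x,\bar z)$ in (ii). The proof in [8] draws the same conclusion from its closed-graph hypothesis. The next example shows that this hypothesis has to cover the possible limits of $y_k$, and not merely the points already in $S(\bar x,\bar z)$.

**Example 3.2 (closedness in the semicompact case).** Let $X=Y=Z=\mathbb R$ and $\bar x=\bar z=0$. Put

$$F(x,y):=\big\{\max\{y,0\}\sqrt{|x|}\big\},\qquad G(x):=\begin{cases}\{-1\},&x\le0,\\ \{-1,1\},&x>0.\end{cases}$$

Then $S$ is inner semicompact and $S(0,0)=\{-1\}$. Near $(0,-1)$ the mapping $F$ vanishes and $\operatorname{gph}G$ is a horizontal line, so $D_M^*G(0,-1)(0)=\{0\}$. Near $(t^2,t)$ with $t>0$, the graph of $F\circ G$ is the parabola $x=z^2$, which has the normal $(1,-2t)$ at that point. Letting $t\downarrow0$ gives $1\in D_M^*(F\circ G)(0,0)(0)$, so the inclusion in (ii) fails.

The two consequences of the rule in [8, Corollaries 3.3 and 3.4] now extend to normed spaces. The second concerns the kernel of the *reversed mixed coderivative*, which is the set

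$$\ker\widetilde D_M^*H(\bar x,\bar y)=-D_M^*H^{-1}(\bar y,\bar x)(0).$$

**Corollary 3.3 (single-valued inner mappings and kernels).** *Let $G\colon X\rightrightarrows Y$, $F\colon Y\rightrightarrows Z$, and $\bar z\in(F\circ G)(\bar x)$.*

**(i)** *If $G=g$ is single-valued and continuous at $\bar x$, and $F$ is Lipschitz-like around $(g(\bar x),\bar z)$, then* (1.2) *holds with $\bar y=g(\bar x)$.*

**(ii)** *If $S(x,z)=G(x)\cap F^{-1}(z)$ is inner semicompact and closed at $(\bar x,\bar z)$, and $G^{-1}$ is Lipschitz-like around $(\bar y,\bar x)$ for each $\bar y\in S(\bar x,\bar z)$, then*

$$\ker\widetilde D_M^*(F\circ G)(\bar x,\bar z)\subset\bigcup_{\bar y\in S(\bar x,\bar z)}\ker\widetilde D_M^*F(\bar y,\bar z).$$

**Proof.** In (i) we have $S(x,z)\subset\{g(x)\}$, so $S$ is inner semicontinuous at $((\bar x,\bar z),g(\bar x))$ and Theorem 3.1(i) applies. For (ii), apply Theorem 3.1(ii) to $(F\circ G)^{-1}=G^{-1}\circ F^{-1}$, whose map of intermediate points is $(z,x)\mapsto S(x,z)$. $\triangle$

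## 4 Lipschitzian Stability of Compositions

In [8] the zero chain rule is used to show that compositions inherit the Lipschitz-like property. This application can be obtained by applying (2.4) twice. The idea is not new; compare Durea and Strugariu [3], who assume local composition stability. We record it under the present hypotheses. The bounds need neither the finite dimensionality nor the coderivative normality assumed in [8, Theorem 4.2].

**Theorem 4.1 (Lipschitzian bounds for compositions).** *In case* (i) *or* (ii) *of Theorem* 3.1, *assume also that $G$ is Lipschitz-like around $(\bar x,\bar y)$ for each $\bar y$ considered there. Then $F\circ G$ is Lipschitz-like around $(\bar x,\bar z)$, and*

$$\operatorname{lip}(F\circ G)(\bar x,\bar z)\le\operatorname{lip}F((\bar x,\bar y),\bar z)\,\big(1+\operatorname{lip}G(\bar x,\bar y)\big)$$

*holds for the given $\bar y$ in case* (i) *and for some $\bar y\in S(\bar x,\bar z)$ in case* (ii). *If $F=F(y)$, the right-hand side can be replaced by $\operatorname{lip}F(\bar y,\bar z)\cdot\operatorname{lip}G(\bar x,\bar y)$.*

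**Proof.** Put $H:=F\circ G$ and $L:=\operatorname{lip}H(\bar x,\bar z)\in[0,\infty]$. We may assume $L>0$ and take $L_k\to L$ with $0<L_k<L$. Since $L_k$ is not a modulus for $H$, there are $u_k,v_k\to\bar x$ and $z_k\to\bar z$ with

$$z_k\in H(u_k),\qquad z_k\notin H(v_k)+L_k\|u_k-v_k\|\mathbb B.\tag{4.1}$$

Along a subsequence, choose $y_k\in S(u_k,z_k)$ converging to $\bar y\in S(\bar x,\bar z)$, the given point in case (i). Let $m$ and $\ell$ be any moduli of $G$ and $F$ around the corresponding points.

For large $k$ there is $y_k'\in G(v_k)$ with $\|y_k'-y_k\|\le m\|u_k-v_k\|$. Then $y_k'\to\bar y$, so for large $k$ there is also $z_k'\in F(v_k,y_k')\subset H(v_k)$ with

$$\|z_k'-z_k\|\le\ell(1+m)\|u_k-v_k\|.$$

By (4.1) we get $L_k<\ell(1+m)$, and hence $L\le\ell(1+m)<\infty$. If $F=F(y)$, the same steps give $L\le\ell m$. It remains to take the infimum over $\ell$ and $m$. $\triangle$

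## 5 Singular Subgradients of Marginal Functions

For $\varphi\colon X\times Y\to(-\infty,\infty]$ and $F\colon X\rightrightarrows Y$, consider the *marginal function* and its *solution map*

$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad M(x):=\{y\in F(x)\mid\varphi(x,y)=\mu(x)\}.$$

At a point $x$ where $\mu$ is finite, put

$$\widehat\partial_\varepsilon\mu(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{u\to x}\frac{\mu(u)-\mu(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$

As in [8, (2.5)], the *singular subdifferential* $\partial^\infty\mu(\bar x)$ consists of those $x^*$ for which there are sequences with

$$\varepsilon_k,\lambda_k\downarrow0,\quad x_k\to\bar x,\quad\mu(x_k)\to\mu(\bar x),\quad x_k^*\in\widehat\partial_{\varepsilon_k}\mu(x_k),\quad\lambda_kx_k^*\xrightarrow{w^*}x^*.\tag{5.1}$$

The *$\mu$-inner semicontinuity* and *$\mu$-inner semicompactness* of $M$ are defined as in Section 2, but are tested only on sequences $x_k\to\bar x$ with $\mu(x_k)\to\mu(\bar x)$ and $\widehat\partial_{\varepsilon_k}\mu(x_k)\ne\emptyset$ for some $\varepsilon_k\downarrow0$.

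The next result contains [8, Theorem 5.2]. Its proof merges the two steps of the finite-dimensional argument in [7] into one chain of inequalities, without epigraphs or an auxiliary function.

**Theorem 5.1 (singular subgradients in normed spaces).** *Let $X$ and $Y$ be normed spaces, and let $\mu$ be finite at $\bar x$.*

**(i)** *If $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)\in\operatorname{gph}M$ and $\varphi$ is Lipschitzian around $(\bar x,\bar y)$, then*

$$\partial^\infty\mu(\bar x)\subset D_M^*F(\bar x,\bar y)(0).$$

**(ii)** *Let $F$ be closed at $\bar x$ and let $\varphi$ be lower semicontinuous. If $M$ is $\mu$-inner semicompact at $\bar x$ and $\varphi$ is Lipschitzian around $(\bar x,\bar y)$ for each $\bar y\in M(\bar x)$, then*

$$\partial^\infty\mu(\bar x)\subset\bigcup_{\bar y\in M(\bar x)}D_M^*F(\bar x,\bar y)(0).$$

**Proof.** Take $x^*\in\partial^\infty\mu(\bar x)$ and sequences as in (5.1). Along a subsequence, choose $y_k\in M(x_k)$ converging to a point $\bar y$, the given one in case (i). In case (ii) we have $\bar y\in F(\bar x)$ and $\varphi(\bar x,\bar y)\le\lim\varphi(x_k,y_k)=\mu(\bar x)$, so again $\bar y\in M(\bar x)$.

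Let $\ell$ be a Lipschitz constant of $\varphi$ around $(\bar x,\bar y)$. For each large $k$ and all $(x,y)\in\operatorname{gph}F$ near $(x_k,y_k)$,

$$\begin{aligned}\langle x_k^*,x-x_k\rangle&\le\mu(x)-\mu(x_k)+2\varepsilon_k\|x-x_k\|\\&\le\varphi(x,y)-\varphi(x_k,y_k)+2\varepsilon_k\|x-x_k\|\\&\le(\ell+2\varepsilon_k)\big(\|x-x_k\|+\|y-y_k\|\big).\end{aligned}$$

Multiplying by $\lambda_k$ shows that $(\lambda_kx_k^*,0)\in\widehat N_{\delta_k}((x_k,y_k);\operatorname{gph}F)$ with $\delta_k:=\lambda_k(\ell+2\varepsilon_k)\downarrow0$. Hence $x^*\in D_M^*F(\bar x,\bar y)(0)$ by (2.3). $\triangle$
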